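# Compression by Inverse Resolution Is NP-Hard to Approximate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Muggleton's Duce algorithm compresses a flat list of propositional rules by inverting resolution steps and inventing predicates. Its search is myopic, and Muggleton asked for a better one. We show that, unless P = NP, no polynomial-time search is good in the worst case. For every ε > 0 it is NP-hard to distinguish rule lists of N symbols which Duce's operators can compress to N^ε symbols from lists which they cannot compress to N^{1−ε} symbols. The exponent is optimal. The operators are taken in their usual separable form, in which a factored conjunction is not also left in place. A second theorem removes all restrictions on the operators. For every K it is NP-hard to distinguish lists which Duce can compress to s symbols from lists with no equivalent propositional Horn program of s^K symbols, whatever predicates are invented. The same gaps follow for tropical circuits and for monotone circuits respectively, when the function is given by an explicit list of terms.

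## 1. INTRODUCTION

Duce [13, 14] turns examples of a concept into a hierarchy of rules, by operators which undo resolution steps. Three of them are given below. Greek letters denote sets of propositional symbols, and sets written side by side are disjoint.

1. *Intra-construction* The rules $h\leftarrow\alpha\beta_1,\dots,h\leftarrow\alpha\beta_\ell$ give way to

   $h\leftarrow\alpha p,\quad p\leftarrow\beta_1,\ \dots,\ p\leftarrow\beta_\ell$

   where $p$ is a new predicate.

2. *Absorption* In the presence of $p\leftarrow\beta$, the rule $h\leftarrow\alpha\beta$ gives way to $h\leftarrow\alpha p$.

3. *Identification* In the presence of $h\leftarrow\alpha p$, the rule $h\leftarrow\alpha\beta$ gives way to $p\leftarrow\beta$.

The *size* $\|P\|$ of a program $P$ is its number of symbol occurrences, heads included. Duce takes only steps which reduce size, and its user rejects wrong generalizations. Muggleton [14] reports that on a chess endgame the result was roughly ten times as large as a hand-built structure. He attributes this to short-sighted search and proposes macro-operators as a remedy. We ask how much any efficient search can achieve.

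We give the search complete information. An *example set* $E$ is a set of rules $h\leftarrow\alpha$ with a single head $h$ and bodies made of *primitive* symbols. A program $P$ of propositional definite clauses is *correct* for $E$ if, for every set $S$ of primitives, $h$ follows from $P\cup S$ exactly when $S$ contains a body of $E$. The program may be recursive and may use any new predicates. Thus $E$ is itself correct, and the search can look up whether any set of primitives is an instance of $h$.

We say that $E$ *folds* to $P$ if $P$ is reached by intra-constructions and absorptions, each of which strictly reduces size. If $P$ is correct then so is every intermediate program, since each step only generalizes.

Theorem 1 shows that, even when $E$ folds to a correct program of size $\|E\|^{\varepsilon}$, no polynomial-time search with Duce's operators can guarantee size $\|E\|^{1-\varepsilon}$ unless P = NP. Theorem 2 shows, under the same assumption, that no polynomial-time method of any kind can guarantee a correct program of size polynomial in that of the best correct folding.

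## 2. PROBLEM DOMAINS

We use two families of example sets, each built from a graph $H$ on a set $V$ of $n$ vertices. Two vertices are *rivals* if they are distinct and non-adjacent. In both families a colouring of $H$ supplies useful intermediate concepts, but the examples are written down without knowing one.

A *tile* is a conjunction of two primitives which occur only together and belong to no other tile. Let $\zeta$ be a set of three further primitives. Both example sets contain the *seed* $h\leftarrow\zeta t$ for every tile $t$.

The parameters $k$ and $r$ below are constants on which asymptotic notation may depend, and $n$ is assumed large. We write $[k]=\{1,\dots,k\}$.

### 2.1 The clique domain

Fix $k\ge4$. There is a tile $t_{ij}(u,v)$ for all $1\le i<j\le k$ and $u,v\in V$. It *assigns* $u$ to the index $i$ and $v$ to the index $j$. Two tiles *clash* if they assign rival vertices to the same index. The example set $E_1$ consists of

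1. the seeds;
2. the *clique rule* $h\leftarrow\bigwedge_{i<j}t_{ij}(u_i,u_j)$ for every $u\in V^k$;
3. the rule $h\leftarrow tt'$ for every two clashing tiles $t,t'$.

There are $O(n^4)$ rules of the first and third kinds, so $\|E_1\|=\Theta(n^k)$.

### 2.2 The tree domain

Fix $r\ge3$ and put

$$w=r^2,\qquad k=4w+1,\qquad d=\lceil n^{1/r}\rceil,\qquad m=d^3 .$$

There are $k$ *levels*. Level $i$ has $r$ *positions* $(i,1),\dots,(i,r)$, and each position has $m$ *slots* of its own. An *item* is a pair consisting of a slot and a vertex. Two items are *rivals* if they have the same slot and rival vertices.

A *row* of level $i$ consists of one item at each position of that level. A *path* $\pi=a_1\dots a_i$, where $0\le i\le k$, consists of one item from each of the first $i$ levels. Its *address* $\langle\pi\rangle\in[r]^i$ lists the positions used within those levels.

There is a primitive $o(\tau,\xi)$ for every row $\xi$ of level $i$ and every $\tau\in[r]^{i-1}$. There is a tile $t(\lambda,a,b)$ for every $\lambda\in[r]^k$ and all items $a,b$ at positions $(i,\lambda_i)$ and $(j,\lambda_j)$ with $i<j$.

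For a path $\pi$ ending in the item $a$, let $R(\pi)$ be the disjunction of all tiles whose $\lambda$ begins with $\langle\pi\rangle$ and one of whose items is a rival of $a$. Define

$$F(\pi)=\bigwedge_{i<j}t(\langle\pi\rangle,a_i,a_j)\qquad\text{if }\pi=a_1\dots a_k, \tag{1}$$

$$F(\pi)=\bigvee_{\xi}\Big(o(\langle\pi\rangle,\xi)\wedge\bigwedge_{a\in\xi}\big(R(\pi a)\vee F(\pi a)\big)\Big)\qquad\text{otherwise,} \tag{2}$$

where $\xi$ ranges over the rows of the next level. Write $F$ for the formula of the empty path.

The example set $E_2$ consists of the seeds and one rule for $h$ for each term obtained by multiplying out $F$. The formula has constant depth, its conjunctions have constant length and its disjunctions have polynomial length. So $E_2$ can be written down in polynomial time.

## 3. THEORY

Three questions have to be answered.

1. *Invariants* What do all programs reached by Duce's operators have in common? (See Section 3.1.)
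2. *Upper bounds* Which graphs are hard to tell apart, and how does a colouring lead to a folding? (See Sections 3.2 and 3.3.)
3. *Lower bounds* Why is there no small program for the other graphs? (See Section 3.4 for Duce's operators and Section 3.5 for arbitrary programs.)

### 3.1 Read-once proofs

**Definition 1** A *proof* of $p\leftarrow\alpha$ in $P$ is a finite labelled tree with root $p$. Each node is either an *assumption*, that is, a leaf labelled by a member of $\alpha$, or is the head of a rule of $P$ and has one child for each body symbol. The proof is *read-once* if its assumptions have distinct labels.

**Definition 2** A step from $P$ to $P'$ is *separable* if every rule of $P$ has a read-once proof in $P'$.

The three operators of Section 1 are separable, because $\alpha$ and $\beta$ are disjoint. Compare the separability assumption of [15]. Duce's inter-construction, which names a shared conjunction, and its truncation, which drops body symbols, are also separable. Its sixth operator needs examples of the negation of $h$, which do not occur here. A separable step need not reduce size.

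**Lemma 1** If $P$ is reached from $E$ by separable steps, then every rule of $E$ has a read-once proof in $P$.

*Proof* Every rule of $E$ has a read-once proof in $E$. After a step, replace each use of an old rule in this proof by a read-once proof of that rule in the new program. Each subtree is attached at most once, so no assumption is duplicated. □

### 3.2 A gap for graphs

Let $\chi(H)$ be the chromatic number of $H$. Let $\mathrm{ind}_k(H)$ be the largest size of a set $U\subseteq V^k$ in which any two distinct members have rival vertices in some component. This is the independence number of the $k$th strong power of $H$. It does not decrease as $k$ grows.

We use two published results.

* For every $\delta>0$ it is NP-hard to distinguish $\nu$-vertex graphs of chromatic number at most $\nu^\delta$ from those of independence number at most $\nu^\delta$. This is the gap of Feige and Kilian [6], derandomized by Zuckerman [19] in the proof of his Theorem 1.2.
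* Among more than $k!(M-1)^k$ sets of size $k$ there are $M$ whose pairwise intersections all coincide (Erdős and Rado [5]).

The counting in the next proof is in the manner of [1].

**Lemma 2** For each fixed $k\ge2$ it is NP-hard to distinguish $n$-vertex graphs with $\chi(H)^k\le n$ from those with $\mathrm{ind}_k(H)\le n$.

*Proof* Take $G$ from the first result, with $\delta=1/(4k^2)$. Put $D=8k^3$ and $a=\nu^\delta$. The vertices of $H$ are the words of length $D$ over the vertices of $G$, so $n=\nu^D$. Two words are adjacent if their letters are adjacent in at least one place. If $\chi(G)\le a$, then colouring letter by letter gives $\chi(H)\le a^D=n^\delta$, as required.

Suppose instead that the independent sets of $G$ have size at most $a$. A *$j$-pattern* specifies, for each $i\le j$, a place in $[D]$ and an ordered edge $(v_i,v_i')$ of $G$. There are at most $(D\nu^2)^j$ such patterns. A set $U\subseteq V^k$ *shows* the pattern if it has members $u,u'$ such that, for each $i\le j$, the words $u_i,u_i'$ have the letters $v_i,v_i'$ at the specified place.

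Put $M_0=2$ and $M_j=(D\nu^2)^ja^DM_{j-1}$. We claim that if $|U|\ge M_j$, and the members of $U$ are pairwise distinct in each of the first $j$ components, then $U$ shows a $j$-pattern.

For $j=0$ this is trivial. Let $j\ge1$ and suppose that $U$ shows no $j$-pattern. For a $(j-1)$-pattern $\varphi$ and a place $e$, let $A(\varphi,e)$ be the set of letters $v$ such that the members of $U$ with $v$ at place $e$ of component $j$ show $\varphi$. This set is independent in $G$. For if it contained adjacent letters $v,v'$, the first witness for $v$ and the second witness for $v'$ would show a $j$-pattern.

Call a word *heavy* if it is a prefix of component $j$ for at least $M_{j-1}$ members of $U$. The empty word is heavy, and no word of length $D$ is. By induction, a heavy word of length $\ell$ lies in $A(\varphi,1)\times\dots\times A(\varphi,\ell)$ for some $\varphi$. So there are at most $D(D\nu^2)^{j-1}a^D$ heavy words. Classify the members of $U$ by their longest heavy prefix and the letter after it. Each class has fewer than $M_{j-1}$ members. Hence $|U|<M_j$, and this contradiction proves the claim.

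Now let $|U|>k!M_k^k$, and regard $u\in U$ as the set of pairs $(i,u_i)$. By the second result, $U$ has at least $M_k$ members among which every component is either constant or pairwise distinct. By the claim, after renumbering components, two of them are adjacent in every non-constant component. These two are distinct and have no rival components. Therefore

$$\mathrm{ind}_k(H)\le k!M_k^k=O\big(\nu^{2k^3}a^{Dk^2}\big)=O(n^{1/2}).$$

This is at most $n$ when $G$ is large. □

### 3.3 Folding the two domains

**Remark 1** An intra-construction on $\ell\ge2$ rules with $|\alpha|\ge3$ saves $(\ell-1)|\alpha|-2\ge1$ symbols. An absorption with $|\beta|\ge2$ saves at least one symbol.

**Remark 2** Suppose that the tiles are partitioned into classes. Intra-construction on the seeds of a class $Q$ gives $h\leftarrow\zeta q_Q$ and the rules $q_Q\leftarrow t$ for $t\in Q$. Any tile of $Q$ in another rule for $h$ can then be replaced by $q_Q$ by absorption. All these steps reduce size. If $Q$ has only one tile we do nothing, and $q_Q$ abbreviates that tile. We call this *naming* the classes. It is an instance of the macro-operator proposed in [14].

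**Lemma 3** If $\chi(H)^k\le n$, then $E_1$ folds to a correct program of size $O(n^4)$.

*Proof* Colour $H$ with $c=\chi(H)$ colours. Classify $t_{ij}(u,v)$ by $i,j$ and the colours of $u,v$. Name the classes, and absorb the tiles of the clique rules only. These rules merge into $c^k\le n$ rules, one for each sequence of $k$ colours. The rest of the program has size $O(n^4)$.

Suppose that a merged rule applies to a set of primitives. That set contains one tile for each pair of indices, and all vertices which these tiles assign to a given index have the same colour. If the tiles agree at every index, they form the body of a clique rule. If not, two of them clash. In either case the set contains a body of $E_1$. So the program is correct. □

**Lemma 4** In the tree domain, if $\chi(H)^k\le n$, then $E_2$ folds to a correct program of size at most $n^{15r+12}$.

*Proof* Colour $H$ with $c=\chi(H)$ colours. The class of an item is its slot together with the colour of its vertex. The class of $t(\lambda,a,b)$ consists of $\lambda$ and the classes of $a,b$. The class of a path is the sequence of classes of its items.

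Define $F'(\pi)$ like $F(\pi)$, but replace each tile in (1) by the predicate of its class. The formulas $R$ are unchanged. Then $F'(\pi)$ depends only on the class of $\pi$.

We first show that $F'(\pi)=F(\pi)$ on any input which falsifies $R(\pi')$ for all non-empty initial segments $\pi'$ of $\pi$. Let $\pi$ have length $k$. Any other tile in the class of $t(\langle\pi\rangle,a_i,a_j)$ contains a rival of $a_i$ or of $a_j$. It is therefore a disjunct of some $R(\pi')$, and is false. For shorter paths use downward induction in (2): either $R(\pi a)$ is true, or $F'(\pi a)=F(\pi a)$. In particular $F'$ and $F$ are equivalent.

Each term of $F$ or $F'$ displays the choices which produced it. Below an address which the term reaches, it has a single tile if $R$ was chosen. Otherwise it has a symbol $o$ naming the chosen row or, at length $k$, the $\binom k2$ conjuncts of (1). Name the classes of tiles, and absorb the tiles which come from (1). The rules for $h$, apart from those containing $\zeta$, are now exactly the terms of $F'$.

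For $i=k-1,\dots,1$, treat the classes of paths of length $i$ one at a time. Let $\pi$ represent such a class. Let $\mathcal B$ be the set of bodies

$$o(\langle\pi\rangle,\xi)\,y_1\cdots y_r,$$

where $\xi=\{a_1,\dots,a_r\}$ is a row of the next level and $y_j$ is either a tile of $R(\pi a_j)$ or the expression already obtained for $F'(\pi a_j)$. That expression is a single predicate, or a conjunction of class predicates when $i=k-1$.

Since $F'(\pi)$ depends only on the class, the current rules for $h$ whose choices pass through this class are exactly the rules $h\leftarrow\alpha\beta$, where $\alpha$ ranges over a non-empty set of contexts and $\beta$ ranges independently over $\mathcal B$. Here $|\alpha|\ge r\ge3$, $|\beta|\ge2$ and $|\mathcal B|\ge2$. One intra-construction introduces a predicate for $F'(\pi)$, and absorptions put it into the other contexts. By Remark 1 every step reduces size.

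The final program defines $h$ by $F'$ and the seeds, so it is correct. There are $O((mc)^k)$ classes of paths. Each has $O((mn)^{3r})$ rules of constant length, since there are $(mn)^r$ rows and $O((mn)^2)$ tiles. As $m=O(n^{3/r})$ and $c^k\le n$, the size is

$$O\big(n^{12r+1}\cdot n\cdot n^{3r+9}\big)=O(n^{15r+11}). \qquad □$$

### 3.4 Search with separable operators

The next lemma adapts Schnorr's bound for the clique polynomial [18] to the presence of clash rules.

**Lemma 5** If $P$ is correct for $E_1$ and every clique rule has a read-once proof in $P$, then

$$\|P\|\ge \frac{n^k}{3^{k^2}\,\mathrm{ind}_k(H)}.$$

*Proof* Split long rules with new predicates so that all bodies have at most two symbols. This leaves at most $\|P\|$ rules and preserves read-once proofs. Treat the second symbol of every tile as always true, and identify a tile with its first symbol.

For each $u\in V^k$ fix a read-once proof $\Pi_u$ of its clique rule. By correctness, every tile of the rule occurs as an assumption. So the assumptions correspond one-to-one to the pairs of indices. The *star* of $i$ is the set of pairs containing $i$.

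Choose a lowest node of $\Pi_u$ which has a whole star below it. This node has two children. Let $L_1,L_2$ be the sets of pairs below them, in a fixed order of the rule's body. No star is contained in $L_1$ or in $L_2$. Every star meets $L_1\cup L_2$, since any two stars intersect. The *signature* of $u$ consists of the rule used at this node together with $L_1,L_2$. There are at most $3^{k^2}\|P\|$ signatures.

Let $u\ne u'$ have the same signature, and choose $i$ with $u_i\neq u_i'$. One of the two sets, say $L_1$, meets the star of $i$ without containing it. Replace the corresponding subtree of $\Pi_u$ by that of $\Pi_{u'}$.

The result is a proof of $h$ from one tile for each pair, taken from $u'$ on $L_1$ and from $u$ elsewhere. These tiles assign both $u_i$ and $u_i'$ to $i$, so they are not the body of a clique rule. No symbol of $\zeta$ is assumed. By correctness two of the tiles clash. Hence $u_l$ and $u_l'$ are rivals for some $l$.

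So at most $\mathrm{ind}_k(H)$ of the $n^k$ tuples share a signature. □

**Theorem 1** For every $\varepsilon>0$ it is NP-hard to distinguish the following cases for an example set $E$ of size $N$.

(a) $E$ folds to a correct program of size at most $N^\varepsilon$.

(b) Every correct program reached from $E$ by separable steps has size greater than $N^{1-\varepsilon}$.

*Proof* Fix $k>\max(4,4/\varepsilon)$. Take $H$ from Lemma 2 and let $E=E_1$, so that $N=\Theta(n^k)$. If $\chi(H)^k\le n$, Lemma 3 gives size $O(N^{4/k})$. If $\mathrm{ind}_k(H)\le n$, Lemmas 1 and 5 give size $\Omega(N^{1-1/k})$. □

Leaving $E$ untouched approximates the optimum within a factor $N$, so the exponent cannot be improved.

Jukna [11, Theorem 2] proves the following for any antichain $\mathcal F$ of sets. The least size of a $(\min,+)$ circuit computing $\min_{S\in\mathcal F}\sum_{i\in S}x_i$ on non-negative weights equals the least size of a *read-1* monotone circuit for $\bigvee_{S\in\mathcal F}\bigwedge_{i\in S}x_i$. In our terms, a read-1 circuit is one in which every member of $\mathcal F$ has a read-once proof. The bodies of $E_1$ form an antichain. The program of Lemma 3 is acyclic and, by Lemma 1, gives a read-1 circuit. Lemma 5 applies to every read-1 circuit. We obtain:

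**Corollary 1** For every $\varepsilon>0$, given an explicitly listed antichain of total size $N$, it is NP-hard to distinguish whether its smallest $(\min,+)$ circuit has at most $N^\varepsilon$ or more than $N^{1-\varepsilon}$ gates.

### 3.5 Search among all programs

Reading a symbol twice can shrink a circuit exponentially [11], so Lemma 5 does not bound arbitrary programs. For these we use the tree domain and Razborov's method of approximations [17]. In this section a tile is treated as one Boolean variable. We begin with inputs on which $F$ is true and inputs on which it is false.

**Definition 3** A *selection* $\sigma$ consists of one item at each of the $kr$ positions. The input $S_\sigma$ makes true exactly the symbols $o(\tau,\xi)$ with $\xi\subseteq\sigma$ and the tiles $t(\lambda,a,b)$ with $a,b\in\sigma$.

**Definition 4** A *marking* $\mu$ gives each slot a vertex and a *tag* in $\{0,\dots,k-1\}$. An item $(x,u)$ is *marked* if the slot $x$ receives the vertex $u$ and a non-zero tag. An item is *blocked* if it is a rival of a marked item. The input $T_\mu$ makes $o(\tau,\xi)$ true exactly when $\xi$ contains a marked item. It makes $t(\lambda,a,b)$ true unless $a$ or $b$ is blocked, or both are marked with the same tag.

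**Remark 3** $F$ is true on every $S_\sigma$, since $F(\pi)$ is true for each path within $\sigma$. It is false on every $T_\mu$, since $F(\pi)$ is false whenever all items of $\pi$ are marked. Indeed, at length $k$ two of the items share a non-zero tag. At smaller lengths, a row with a true symbol $o$ has a marked item $a$, and then both $R(\pi a)$ and $F(\pi a)$ are false.

**Definition 5** Let $I$ be a set of levels. A marking *fits* $(\sigma,I)$ if

1. no item of $\sigma$ is blocked;
2. the marked items of $\sigma$ have distinct tags;
3. $\sigma$ has a marked item at every level in $I$.

Probabilities below refer to a uniformly random marking. The *density* of a set of selections is its fraction of all $(mn)^{kr}$ selections.

**Lemma 6** Let $J$ be a set of positions and $\Sigma$ a non-empty set of selections. Suppose that, for every set $J'$ of positions disjoint from $J$, each choice of items on $J'$ is shared by a fraction at most $(d/mn)^{|J'|}$ of $\Sigma$. Prescribe a tag for every position outside $J$. Then, with probability at least $1-e^{-3d/4}$, there is a $\sigma\in\Sigma$ such that for each of its items $(x,u)$ outside $J$, the slot $x$ receives the vertex $u$ and the prescribed tag.

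*Proof* Put each slot independently and uniformly into one of $d$ bins. Let $\ell\le kr$ be the number of positions outside $J$, and put $\rho=1/(nkd)$. Let $Z_b$ count the $\sigma\in\Sigma$ which have the required property and whose slots outside $J$ all lie in bin $b$. Each $\sigma$ is counted with probability $\rho^\ell$.

Suppose that, outside $J$, two selections agree exactly on $J'$. At any other position outside $J$ their requirements are either independent or incompatible. So both are counted with probability at most $\rho^{2\ell-|J'|}$. Therefore

$$\frac{\mathbb E Z_b^2}{(\mathbb E Z_b)^2}\le\sum_{J'}\Big(\frac{d}{mn\rho}\Big)^{|J'|}=\Big(1+\frac kd\Big)^{\ell}\le\frac43 .$$

By the Cauchy–Schwarz inequality, $\Pr(Z_b>0)\ge3/4$.

We can thus fix the bins so that the probabilities $p_b=\Pr_\mu(Z_b>0)$ have sum at least $3d/4$. With the bins fixed, these events depend on disjoint sets of slots. All of them fail with probability $\prod_b(1-p_b)\le e^{-3d/4}$. □

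The next lemma is the main step. It halves the bound on the number of levels at which a marked item is demanded.

**Lemma 7** Suppose that $\mathrm{ind}_w(H)\le n$. Let $X$ be a set of selections and $I$ a set of at most $2w$ levels. Call a marking *covered* if it fits $(\sigma,I)$ for some $\sigma\in X$. We can declare *exceptional* a set of selections of density $O(n^{1-w})$, and a set of markings of probability $n^{O(1)}e^{-3d/4}$, so that the following holds. For each unexceptional $\sigma\in X$ there is a set $I'$ of at most $w$ levels such that every unexceptional marking which fits $(\sigma,I')$ is covered.

*Proof* We first deal with markings which mark few items of $\sigma$, and then with the others.

*Few marked items.* Divide $X$ into blocks, as in the density-restoring partition of [9]. Let $X'$ be the part of $X$ not yet removed. While $X'$ has density at least $d^{-rw}$, choose a maximal set $J$ of positions on which some choice of items is shared by a fraction at least $(d/mn)^{|J|}$ of $X'$. Remove the selections sharing that choice as a block $\Sigma$. What finally remains has density less than $d^{-rw}\le n^{-w}$, and is declared exceptional.

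By maximality, each block satisfies the hypothesis of Lemma 6. Its density is at least $d^{-rw}(d/mn)^{|J|}$ and at most $(mn)^{-|J|}$, so $|J|\le rw$. Associate with the block the set $I'$ of levels in $I$ whose positions all lie in $J$. Then $|I'|\le w$.

Declare a marking exceptional if the conclusion of Lemma 6 fails for some block and some prescription of tags. There are polynomially many blocks and constantly many prescriptions, so the probability is as stated.

Call $\sigma$ *$e$-good* for $I'$ if every unexceptional marking which fits $(\sigma,I')$ and marks at most $e$ items of $\sigma$ is covered. We show that each member $\sigma$ of a block is $2w$-good for the set $I'$ of that block.

Let $\mu$ be such a marking, with $e=2w$. In each level of $I\setminus I'$ choose a position outside $J$. Prescribe for these positions distinct non-zero tags which the marked items of $\sigma$ do not use. This is possible because there are $4w$ non-zero tags. Prescribe tag $0$ at all other positions outside $J$.

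Since $\mu$ is unexceptional, some $\sigma^*$ in the block realizes this prescription. It agrees with $\sigma$ on $J$. Outside $J$ its vertices are those given by $\mu$, so none of its items is blocked. Its marked items have distinct tags, and it has one at every level of $I$. So $\mu$ fits $(\sigma^*,I)$ and is covered.

*Many marked items.* Fix $I'$, and let $Y_{2w}$ be the union of the blocks associated with it. Let $W$ be a set of $w$ positions. A *$W$-shift* of $\sigma$ is a different selection which agrees with $\sigma$ outside $W$, uses the same slots on $W$, and has an equal or adjacent vertex at each position of $W$. For $e\ge2w$, let $Y_{e+1}$ consist of those $\sigma\in Y_e$ which have a $W$-shift in $Y_e$ for every $W$.

Fix $W$, the items outside $W$ and the slots on $W$. This leaves $n^w$ selections. Among them, any two members of $Y_e$ with no $W$-shift in $Y_e$ have rival vertices at some position. So there are at most $\mathrm{ind}_w(H)\le n$ such members. Summing over $W$, the set $Y_e\setminus Y_{e+1}$ has density $O(n^{1-w})$.

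We show by induction that the members of $Y_e$ are $e$-good for $I'$. Let $\sigma\in Y_{e+1}$, and let $\mu$ be unexceptional and fit $(\sigma,I')$. As $\sigma\in Y_e$, we need only consider the case in which $\mu$ marks exactly $e+1>2w$ items of $\sigma$.

Reserve one marked item at each level of $I'$, and let $W$ consist of the positions of $w$ other marked items. Take a $W$-shift $\sigma'\in Y_e$. Every changed item has a vertex adjacent to the marked vertex of its slot, so it is neither marked nor blocked. Hence $\mu$ fits $(\sigma',I')$ and marks at most $e$ items of $\sigma'$. By induction $\mu$ is covered.

A marking which fits $(\sigma,I')$ marks at most $k-1$ items of $\sigma$, since their tags are distinct. It therefore suffices to declare $Y_{2w}\setminus Y_{k-1}$ exceptional for each of the constantly many sets $I'$. □

**Lemma 8** If $\mathrm{ind}_w(H)\le n$, then every monotone circuit for $F$ with binary gates has $\Omega(n^{w-1})$ gates.

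*Proof* We may assume that there are at most $n^w$ gates. We process them from the inputs upwards, enlarging two initially empty exceptional sets. We maintain the following property for every processed gate $g$.

> If $\sigma$ is unexceptional and $g(S_\sigma)=1$, then there is a set $I$ of at most $w$ levels such that $g(T_\mu)=1$ for every unexceptional $\mu$ which fits $(\sigma,I)$.

Enlarging the exceptional sets preserves this property. For an input $o(\tau,\xi)$, let $I$ consist of the level of $\xi$. For a tile or a constant, let $I$ be empty. At an OR gate, use the set supplied by a child which is true on $S_\sigma$.

At an AND gate, the union of the children's sets has the required effect, but may contain $2w$ levels. For each $I$ with $|I|\le2w$, let $X_I$ be the set of $\sigma$ such that $g(T_\mu)=1$ for every currently unexceptional $\mu$ fitting $(\sigma,I)$. Every unexceptional $\sigma$ with $g(S_\sigma)=1$ lies in some $X_I$.

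Apply Lemma 7 to each pair $X_I,I$, and add its exceptions to ours. An unexceptional marking which is covered satisfies $g(T_\mu)=1$, by the definition of $X_I$. So the property holds at $g$.

Each gate adds density $O(n^{1-w})$ to the exceptional selections. If the number of gates is less than a sufficiently small constant times $n^{w-1}$, some $\sigma$ remains unexceptional. By Remark 3 the output is true on $S_\sigma$. Let $I$ be the set which the property supplies for it.

A marking fits $(\sigma,I)$ with probability at least $(nk)^{-kr}$. To see this, give every slot of $\sigma$ the vertex of its item, put distinct non-zero tags at one position in each level of $I$, and put tag $0$ at the other slots of $\sigma$. The exceptional markings have total probability $n^{O(1)}e^{-3d/4}$, which is smaller because $d\ge n^{1/r}$.

So some unexceptional $\mu$ fits $(\sigma,I)$, and the output is true on $T_\mu$. This contradicts Remark 3. □

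**Theorem 2** For every integer $K\ge1$ it is NP-hard to distinguish the following cases for an example set $E$ and an integer $s$.

(a) $E$ folds to a correct program of size at most $s$.

(b) Every program which is correct for $E$ has size greater than $s^K$.

*Proof* Choose $r$ with $(r^2-1)/2>K(15r+12)$. Take $H$ from Lemma 2 with $k=4r^2+1$. Put $E=E_2$ and $s=n^{15r+12}$. If $\chi(H)^k\le n$, then Lemma 4 gives (a).

Otherwise $\mathrm{ind}_w(H)\le\mathrm{ind}_k(H)\le n$. Let $P$ be correct for $E$. Forward chaining in $P$ stabilizes within $\|P\|$ rounds, and each round is computed by $O(\|P\|)$ monotone gates. Set the symbols of $\zeta$ false and the second symbol of each tile true. This gives a monotone circuit for $F$ with $O(\|P\|^2)$ gates. By Lemma 8,

$$\|P\|=\Omega\big(n^{(r^2-1)/2}\big),$$

which exceeds $s^K$ for large $n$. □

The program of Lemma 4 is acyclic, so it is also a monotone circuit with at most $s$ gates. The same reduction therefore gives:

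**Corollary 2** For every integer $K\ge1$, given a monotone formula in disjunctive normal form and an integer $s$, it is NP-hard to distinguish whether its smallest equivalent monotone circuit has at most $s$ or more than $s^K$ gates.

## 4. DISCUSSION

Muggleton's sufficiency argument [14] concerns the existence of a derivation from suitably chosen examples. Our results concern finding one. In both domains, when the graph has a good colouring, his own macro-operator produces a small correct program, and every step reduces size. The difficulty lies in deciding which tiles belong to one concept. Unless P = NP, no polynomial-time method of look-ahead or evaluation overcomes it in the worst case. Neither does a user who only classifies flat examples. A user who suggests or recognizes intermediate concepts supplies information of another kind, and the theorems do not apply to such a user.

For compression with new symbols, exact knowledge refactoring is NP-hard [12], and the sharing of conjunctions is APX-hard [2]. Without new symbols, Horn minimization is NP-hard to approximate within $2^{\log^{1-o(1)}n}$, where $n$ is the number of variables [3].

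Larger gaps are known for fitting a labelled sample, where the hypothesis is free outside the sample. Pitt and Warmuth [16] rule out every polynomial of the optimum for automata, and Hirahara [10] proves NP-hardness of learning programs. The closest work is that of Cavalar, de Rezende, Gray and Santhanam [4]. They obtain gaps of both our forms for monotone circuits consistent with a sample, under the randomized exponential-time hypothesis. Here the assumption is P ≠ NP and the concept is specified on every input. This matters to the construction, since a single list of rules must be equivalent to the program built from each possible colouring. The clash rules and the formulas $R$ serve that purpose.

The idea that a covering number controls how often a monotone computation must be repeated appears in [7]. The first half of Lemma 7 follows the pattern of the lifting arguments in [8, 9]. Its second half, which moves items along edges of $H$ to remove marks, is what makes the lower bound depend on the NP-hard property of the graph.

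Two limits should be noted. The optimal exponent of Theorem 1 is proved only for separable steps. The gap of Theorem 2 is an arbitrary power of the optimum, but only a small power of $\|E\|$. We do not know whether the gap between $N^\varepsilon$ and $N^{1-\varepsilon}$ is NP-hard for unrestricted programs.
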